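\documentclass[a4paper,12pt]{amsart}

\usepackage{amssymb,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\PP{\mathbb{P}}
\def\E{\mathbb{E}}
\def\GL{\mathrm{GL}}
\def\bU{\mathbf{U}}
\def\bV{\mathbf{V}}
\def\TV{d_{\mathrm{TV}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ini}{in}

\begin{document}

\title[Truncation of polynomials in Haar random matrices]{Truncation of noncommutative polynomials in Haar random matrices in $M_N(\mathbb{Z}_m)$}
\author{Claude}
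\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a noncommutative polynomial over $\mathbb{Z}_m$ whose reduction modulo each prime divisor of $m$ has an irreducible leading form. We evaluate $f$ at independent uniform $N\times N$ matrices and prove that the $(N-1)\times(N-1)$ corner of the result is exponentially close to uniform in total variation. For homogeneous $f$ the hypothesis is also necessary. Over a finite field, under the same hypothesis, we count asymptotically the solutions of $f(X)=A$ for every $A$ with an attainable trace and with eigenspaces of dimension at most $cN$, where $c>0$ depends on the degree and the number of variables. The total variation bound extends to compact commutative local rings.
\end{abstract}

\maketitle

\section{Introduction}

Qiu \cite{Qiu} proved that a corner of fixed size of a Haar random matrix in $\GL_N(\Z_m)$ is asymptotically uniform, and extended this to compact local rings. Over finite fields, growing families of entries are studied in \cite{Gor}, and traces of powers in \cite{GR}.

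Here we truncate a nonlinear ensemble: the matrix $f(X_1,\dots,X_r)$, where $f$ is a fixed noncommutative polynomial and the $X_i$ are independent and Haar distributed in the additive group $M_N(\Z_m)$. Small corners can be handled by following a few vectors through the matrices $X_i$, but this exhausts the randomness long before the corner has full size. We show that if the leading form of $f$ does not factor modulo any prime divisor of $m$, then all the entries but one diagonal entry are asymptotically independent and uniform (Theorem \ref{thm-main}). For homogeneous polynomials this is an exact criterion. It follows from a local limit theorem that holds uniformly over all finite fields (Theorem \ref{thm-count}).

The equidistribution problem for polynomials on matrix algebras was proposed by Bandman and Kunyavski\u{\i} \cite[\S 6]{BK}. It refines the study of the image of a polynomial, for which see \cite{Spenko}. For group words, almost uniformity on finite simple groups was proved for the commutator in \cite{GS} and for products of two disjoint words in \cite{LST}. Sums of many independent copies of a Lie polynomial are treated in \cite{GH}. These works rely on a character formula or on a convolution, and neither is available for a single polynomial of general shape. Nor can one bound the $L^2$ norm of the density. For $x^d+y^d$ with $d\ge 5$, the pairs with $X_1^d=X_2^d=0$ already make this norm tend to infinity.

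Our main tool is truncation itself. Deleting the last row and column of each $X_i$ compares the entropies of the problem in sizes $N+1$ and $N$, and irreducibility turns this comparison into a contraction (\S\ref{sec-ent}). It follows that $f(X)$ keeps almost full entropy when the action of the $X_i$ on $\varepsilon N$ rows and columns is revealed. Resampling an $\varepsilon N\times\varepsilon N$ block then removes all Fourier frequencies far from the scalars (\S\ref{sec-high}). The other frequencies are estimated directly (\S\ref{sec-low}).

Several ideas are borrowed. The comparison of two consecutive sizes is modelled on the cavity scheme of Aizenman, Sims and Starr \cite{ASS}. Revealing a few random observations to create independence is the pinning device of \cite{Mon, CKPZ}. The quantity \eqref{excess} is similar to Bowen's $f$-invariant \cite{Bowen}. An entropy estimate of a related kind, for words in random permutations, is \cite[Theorem 3.43]{Poly}; its statement suggested that one could be proved here. The use of ideals of a free algebra to record coincidences among vectors follows Ernst-West, Puder and Seidel \cite{EPS}. The only deep result that we quote is a theorem of Gerasimov \cite{Ger}.

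\section{Notation}

We write $\Z_m=\Z/m\Z$. The law of a random variable $Y$ is $\mathcal L(Y)$, and $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. For an $N\times N$ matrix $A$, let $A[S]$ be its upper-left $S\times S$ corner, and let $A^\circ$ be the family of its $N^2-1$ entries other than $A_{NN}$. The uniform distribution on any compact additive group is denoted by $\mathcal U$.

A polynomial in the noncommuting letters $x_1,\dots,x_r$ is a finite sum $f=\sum_w f_w w$ over words. A homogeneous polynomial is a \emph{form}, and the \emph{leading form} of $f$ is its homogeneous part of highest degree. Over a field, a nonzero form of positive degree is \emph{irreducible} if it is not a product of two forms of positive degree. For a tuple of matrices $X=(X_x)$ indexed by the letters, put $X_w=w(X)$.

Let $\F_q$ have characteristic $p$. In $\F_q\langle x_1,\dots,x_r\rangle$, let $R_j$ be the space of forms of degree $j$ and $B_j$ the space of polynomials of degree at most $j$, with $B_j=0$ for $j<0$. Put $\sigma_j=\dim B_j$, so that $\sigma_j=1+r\sigma_{j-1}$. For a word $w$, put $g/w=\sum_a g_{aw}a$. A form $F\ne0$ of degree $d$ is irreducible exactly when
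\begin{align}\label{irred}
\dim\operatorname{span}\{F/w:|w|=d-i\}\ge 2\qquad(0<i<d).
\end{align}

For $A\in M_N(\F_q)$, let $\gamma(A)$ be the largest dimension of an eigenspace of $A$ over $\overline{\F}_q$. The \emph{level} of $A$ is $\lev A=\min_{\lambda\in\F_q}\rank(A-\lambda)$. An eigenvalue outside $\F_q$ has multiplicity at most $N/2$, so $\gamma(A)\le\max(N-\lev A,N/2)$. We use three elementary facts.

\begin{itemize}
\item[(E1)] For an $i\times i$ matrix $Q$, the solutions $W$ of $AW=WQ$ form a space of dimension at most $i\gamma(A)$. (Triangularize $Q$ over $\overline\F_q$.) The commutant of $A$ has dimension between $\gamma(A)^2$ and $N\gamma(A)$.
\item[(E2)] A uniform square matrix is invertible with probability at least $1/4$, and has corank at least $i$ with probability at most $4q^{-i^2}$.
\item[(E3)] There are at most $q^{N^2+4N}$ commuting pairs in $M_N(\F_q)$. Indeed, there are at most $(2q)^N$ similarity classes, and the units have density at least $4^{-N}$ in each commutant.
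\end{itemize}

The constants $c,C>0$ and those implied by $O(\cdot)$ depend only on the number $r$ of letters and on the degree $d$. They may change from line to line. Unless stated otherwise, $N$ is large in terms of $r$ and $d$.

\section{Main result}

\begin{thm}\label{thm-main}
Let $m\ge2$, let $f\in\Z_m\langle x_1,\dots,x_r\rangle$ have degree at most $d$, and let $X$ be uniform in $M_N(\Z_m)^r$.
\begin{itemize}
\item[(i)] Suppose that, for every prime $p\mid m$, the polynomial $f \bmod p$ is nonconstant and has an irreducible leading form. Then for $N\ge N_0(r,d)$,
$$
\TV\big(\mathcal L(f(X)^\circ),\mathcal U\big)\le 2^{-cN}.
$$
In particular, the same bound holds for $f(X)[S]$ for every $S\le N-1$.
\item[(ii)] If $f$ is homogeneous and the hypothesis of {\rm(i)} fails, then
$$
\liminf_{N\to\infty}\TV\big(\mathcal L(f(X)[N-1]),\mathcal U\big)>0 .
$$
\end{itemize}
\end{thm}

The hypothesis holds for $xy+yx$, for $x^d+y^d$ and for the standard polynomials, by \eqref{irred}. One entry has to be discarded in general, since the trace of $f(X)$ may vanish identically.

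\begin{cor}
Let $f$ be a Lie polynomial over $\Z_m$, of degree at most $d$ and without linear term, which is nonzero modulo every prime $p\mid m$. For $N\ge N_0(r,d)$, the law of $f(X)$ is within $2^{-cN}$ in total variation of the uniform distribution on the matrices of trace zero.
\end{cor}

\begin{proof}
The free associative algebra is the enveloping algebra of the free Lie algebra. Degrees in the Poincar\'e--Birkhoff--Witt filtration add under multiplication, so a nonzero Lie form is irreducible. Finally, $\tr f(X)=0$, so $f(X)^\circ$ determines $f(X)$.
\end{proof}

Over a field we prove a pointwise statement.

\begin{thm}\label{thm-count}
Let $f\in\F_q\langle x_1,\dots,x_r\rangle$ have degree $d\ge1$ and an irreducible leading form, and let $N\ge N_0(r,d)$. The set $\mathcal T$ of values of $\tr f$ on $M_N(\F_q)^r$ is a coset of an additive subgroup of $\F_q$. For every $A\in M_N(\F_q)$ with $\tr A\in\mathcal T$ and $\gamma(A)\le cN$,
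$$
\Big|\big\{X\in M_N(\F_q)^r:f(X)=A\big\}\Big|=\frac{q^{(r-1)N^2+1}}{|\mathcal T|}\Big(1+O(q^{-N/4})\Big).
$$
\end{thm}

\begin{rem}
Some restriction on $A$ is needed, as the equation $X_1X_2-X_2X_1=0$ shows. For inhomogeneous $f$ our hypothesis is not necessary: $X_1+X_2^2$ is exactly uniform. We do not classify the inhomogeneous polynomials with a reducible leading form.
\end{rem}

Theorem \ref{thm-count} is proved in \S\S\ref{sec-low}--\ref{sec-high}, and the passage to local rings is made in \S\ref{sec-gen}. We now deduce Theorem \ref{thm-main}. The following lemma, in which $X$ is uniform in $M_N(\F_q)^r$, is used throughout.

\begin{lem}\label{lem-expl}
Let $M\le 6d$ and let $P\subset P^+\subset\F_q^N$ be subspaces. Condition on restrictions $X_x|_P$ that map $P$ into $P^+$. Let $u$ be an independent uniform vector, or a fixed vector outside $P^+$. Then the vectors $X_wu$, $|w|\le M$, are linearly independent modulo $P^+$, except with probability at most $q^{C+\dim P^+-N}$.
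\end{lem}

\begin{proof}
Reveal the vectors in order of increasing $|w|$. As long as they are independent modulo $P^+$, the next one is the image under some $X_x$ of a vector outside the subspace on which $X_x$ is known. It is therefore uniform.
\end{proof}

Call $u$ \emph{bad} if the conclusion fails. The lemma can be applied to several vectors in succession, the revealed vectors being added to $P^+$ each time. For $0\ne g\in B_{6d}$, a vector killed by $g(X)$ is bad. Using two uniform vectors, we get
\begin{align}\label{corank}
\E\, q^{2\corank g(X)}\le q^C .
\end{align}

{\flushleft\it Sufficiency, simple case:} If $m$ is a power of $p$, then $\Z_m$ is a local ring, and Theorem \ref{thm-ring} below gives the bound $p^{-cN}$.

{\flushleft\it Sufficiency, general case:} By the Chinese remainder theorem, the components of $X$ modulo the prime powers exactly dividing $m$ are independent. The distance is thus at most $\sum_{p}p^{-cN}$, which proves (i).

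{\flushleft\it Necessity:} Reduce modulo a prime $p$ at which the hypothesis fails. The claim is obvious if $f$ becomes constant. Otherwise $f=g_1g_2$ with forms $g_1,g_2$ of positive degree, and we may take $d=\deg f$. Let $K$ be the cardinality of the kernel of $f(X)[N-1]$. Fix $u\ne0$ with last coordinate zero. By Lemma \ref{lem-expl}, the event that the $X_wu$, $|w|<d$, are independent and $f(X)u\in\F_pe_N$ has probability $(1-o(1))p^{1-N}$. The disjoint event $g_2(X)u=0$ has probability at least $(1-o(1))p^{-N}$. Hence $\E K\ge 2+1/p-o(1)$, whereas for a uniform matrix the expectation tends to $2$. Truncation increases the corank by at most one, so in both models $\E K^2$ is bounded by \eqref{corank}. The Cauchy--Schwarz inequality now gives (ii).

\medskip
Theorem \ref{thm-count} is trivial for $d=1$, and a constant term only shifts $A$ by a scalar. \emph{In \S\S\ref{sec-low}--\ref{sec-high} we assume that $f\in\F_q\langle x_1,\dots,x_r\rangle$ has degree $d\ge2$, no constant term, and an irreducible leading form $F$. We put $Y=f(X)$ and $s=\sigma_{d-1}$.}

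\section{Frequencies of small level}\label{sec-low}

Let $\psi(t)=\exp(2\pi i\operatorname{Tr}_{\F_q/\F_p}(t)/p)$. The density of $Y$ is
$$
\rho(A)=q^{N^2}\PP(Y=A)=\sum_Z\hat\mu(Z)\psi(-\tr ZA),\qquad \hat\mu(Z)=\E\,\psi(\tr ZY).
$$
For a function $\varphi$ on $M_N(\F_q)$, let $\varphi_{\le j}$ and $\varphi_{>j}$ be the parts of its Fourier series with $\lev Z\le j$ and $\lev Z>j$.

\begin{lem}\label{lem-frame}
Fix an $N\times i$ matrix $U$ of rank $i\le cN$, and let $P_l$ be the span of the columns of the $X_wU$, $|w|\le l$. The restriction of $X$ to $P_{d-2}$ determines an integer $\theta\ge0$ and a subspace $\mathcal N\subset\F_q^i$ with the following properties.
\begin{itemize}
\item[(a)] We have $\PP(\theta\ge t)\le q^{t(Ci-N)}$. Moreover, $\theta=0$ exactly when the columns of the $X_wU$, $|w|<d$, are linearly independent.
\item[(b)] Given this restriction, $YU$ is uniform on a coset of $\{W:W\mathcal N=0\}$.
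\item[(c)] $\dim\mathcal N\le\theta/2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $K_l$ be the kernel of the surjection $R_l\otimes\F_q^i\to P_l/P_{l-1}$ given by $g\otimes z\mapsto g(X)Uz$. Then $K_0=0$ and $K_l\supset R_1K_{l-1}$. Put
$$
\theta=\sum_{l=1}^{d-1}(\dim K_l-r\dim K_{l-1}),\qquad \mathcal N=\{z:F\otimes z\in R_1K_{d-1}\}.
$$
The space $P_l$ is obtained by applying each $X_x$ to a basis of $P_{l-1}$ modulo $P_{l-2}$. Up to $l=d-1$, this draws at most $si$ uniform vectors in succession, and $\theta$ counts those that lie in the span of all earlier vectors. This gives (a).

Write $F=\sum_xxG_x$. Given the restriction, $X_x$ is uniform on a complement of $P_{d-2}$ in $P_{d-1}$. It enters $YUz$ through its value on the component of $G_x(X)Uz$ in that complement. These components all vanish exactly when $z\in\mathcal N$. This gives (b).

For $1\le\alpha\le i$, let $K_l^\alpha\subset R_l$ consist of the $\alpha$-th coordinates of those elements of $K_l$ whose later coordinates vanish. The spaces $K_l^\alpha$, $l<d$, are the first pieces of a graded left ideal. Its number of generators is $\theta^\alpha=\sum_{0<l<d}(\dim K_l^\alpha-r\dim K^\alpha_{l-1})$, and $\sum_\alpha\theta^\alpha=\theta$. Suppose that $\alpha$ is the last nonzero coordinate of some $z\in\mathcal N$. Then $F\in R_1K_{d-1}^\alpha$. Since $F$ is irreducible, $\theta^\alpha\ge2$. There are $\dim\mathcal N$ such indices $\alpha$, and (c) follows.
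\end{proof}

\begin{lem}\label{lem-bias}
Let $\lambda\in\F_q$ and let $Z$ have rank $i$, where $0\le i\le cN$. Then $|\hat\mu(\lambda+Z)|\le q^{-2i(N-Ci)}$. If $\psi(\lambda\tr Y)$ is not constant, then $|\hat\mu(\lambda+Z)|\le q^{-cN^2}$.
\end{lem}

\begin{proof}
Write $Z=UV$ with $U$ and $V$ of rank $i$. Suppose first that $\psi(\lambda\tr Y)$ is constant. By Lemma \ref{lem-frame}(b), the conditional expectation of $\psi(\tr VYU)$ vanishes unless $\mathcal N=\F_q^i$. In that case $\theta\ge2i$, and the first bound follows. It remains to prove the second bound, which implies the first when $i/N$ is small.

We have $\psi(t^p)=\psi(t)$ and $\tr A^p=(\tr A)^p$. Hence $\psi(\lambda\tr Y)=\psi(\tr g(X))$, where $g\ne0$ is a combination of nonempty words which are not $p$-th powers and are pairwise cyclically inequivalent. Let $e=\deg g$. For some letter $x$, the cyclic derivative $g'=\sum g_{axb}\,ba$ then has degree exactly $e-1$.

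Condition on $X|_{P_{d-1}}$, which determines $YU$. Take a uniform $N\times k$ matrix $W$, where $k=\lfloor c_1N\rfloor$ and $c_1$ is small. Let $P'$ be spanned by $P_{d-1}$ and the columns of the $X_wW$, $|w|\le e-2$. Condition also on $W$ and $X|_{P'}$. The conditional law of $X$ is invariant under $X_x\mapsto X_x+W\Delta$, for every $k\times N$ matrix $\Delta$ killing $P'$. This substitution adds $\tr(\Delta g'(X)W)$ to $\tr g(X)$, since the terms of higher order in $\Delta$ vanish. Thus the conditional expectation of $\psi(\tr(\lambda+Z)Y)$ is zero unless all columns of $g'(X)W$ lie in $P'$.

In that event there are $k$ independent relations modulo $P_d$ among the columns of the $X_wW$, $|w|<e$. So at least $k/s$ columns of $W$ are bad. By Lemma \ref{lem-expl}, this has probability at most $2^kq^{-kN/2s}$.
\end{proof}

The $\lambda$ for which $\psi(\lambda\tr Y)$ is constant form a group. Lemma \ref{lem-bias} with $i=0$ and Fourier inversion therefore show that $\mathcal T$ is a coset, and that
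\begin{align}\label{trace}
\PP(\tr Y=t)=|\mathcal T|^{-1}+O(q^{-cN^2})\qquad(t\in\mathcal T).
\end{align}

\begin{prop}\label{prop-low}
If $j\le cN$ and $\gamma(A)\le N/2$, then
$$
\rho_{\le j}(A)=q\,\PP(\tr Y=\tr A)+O(q^{-N/4}).
$$
\end{prop}

\begin{proof}
The scalar frequencies give the main term. Since $\hat\mu$ is invariant under conjugation, in the other terms we may replace $\psi(-\tr ZA)$ by its average over the similarity class of $Z$. We claim that for $Z$ of rank $i\le j$ this average is at most $q^{-i(N-\gamma(A))+Ci^2}$ in absolute value.

A uniform conjugate of $Z$ has the form $UV$, where $(U,V)$ is uniform among the pairs of rank $i$ with $VU$ equal to a fixed matrix. There are at least $q^{2iN-i^2}/16$ such pairs. By M\"obius inversion, the indicator of $\rank V=i$ is a combination of the indicators of $\im V\subset E$, for subspaces $E\subset\F_q^i$, with total weight at most $q^{Ci^2}$. Fix $E$ of dimension $e$. For given $U$, the matrix $V$ ranges over an affine space of size at most $q^{e(N-i)}$. The sum of $\psi(-\tr VAU)$ over this space vanishes unless $AUE\subset\im U$. By (E1), at most $q^{ie+(i-e)N+e\gamma(A)}$ matrices $U$ have this property. So each $E$ contributes at most $q^{iN+i\gamma(A)}$, which proves the claim.

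There are at most $q^{2iN+1}$ frequencies of level $i$. By the claim and Lemma \ref{lem-bias}, together they contribute at most $q^{1-iN/2+Ci^2}$. Sum over $1\le i\le j$.
\end{proof}

\section{Entropy under truncation}\label{sec-ent}

Let $U$ and $V$ be uniform matrices of sizes $N\times k$ and $k\times N$, independent of each other and of $X$. For words $a,b$ of length less than $d$, put $U_b=X_bU$ and $V_a=VX_a$. We assemble these blocks into an $N\times L$ matrix $\bU$ and an $L\times N$ matrix $\bV$, where $L=sk$, and we set
$$
\Phi=(Y,\bU,\bV).
$$
This triple always lies in the set $\mathcal E$ of triples for which there are $k\times k$ matrices $G_w$, $|w|\le 2d-2$, such that
\begin{align}\label{known}
V_aU_b=G_{ab}\quad(|a|,|b|<d),\qquad V_aYU_b=\sum_wf_wG_{awb}\quad(|a|+|b|\le d-2).
\end{align}
These conditions are $\beta k^2$ independent linear equations on $(\bV\bU,\bV Y\bU)$, where
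$$
\beta=s^2-\sigma_{2d-2}+\big|\{(a,b):|a|+|b|\le d-2\}\big|.
$$
Put $\Lambda=N^2+2LN-\beta k^2$. Entropy $H$ and mutual information $I$ are taken in base $q$. The goal of this section is to show that $\Phi$ obeys almost no other constraint.

\begin{prop}\label{prop-ent}
For $k\le cN$ we have $H(\Phi)\ge\Lambda-Ck^3/N-CN^{3/2}$.
\end{prop}

We need one algebraic fact. Gerasimov's theorem \cite{Ger} (see also \cite{Berger}) says that for a single form $F$ and any $l$, the subspaces $R_iFR_{l-i}$, $0\le i\le l$, generate a distributive lattice.

\begin{lem}\label{lem-ger}
If $\sum_{|a|<d}aFg_a=0$, where $a$ runs over words and the $g_a$ are polynomials, then all $g_a$ vanish.
\end{lem}

\begin{proof}
Take a nontrivial homogeneous relation, and let $l$ be the largest length of a word $a$ with $g_a\neq0$. Apply $/w$ for a word $w$ occurring in such a $g_a$. This produces a nonzero element of $R_lF\cap\sum_{i<l}R_iFR_{l-i}$. By distributivity, $R_lF\cap R_iFR_{l-i}\ne0$ for some $i<l$. Extracting the coefficient of a suitable prefix of length $i$ gives $gF=Fg'\ne0$ with $\deg g=l-i\in(0,d)$. Then $g$ is a left factor of $F$, a contradiction.
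\end{proof}

\subsection{Probes}
Fix a large integer $n$. We consider all sizes $N\le n$, and all $k\le cN$. We write $\alpha\lesssim\alpha'$ for $\alpha\le\alpha'+C\sqrt n$, and $\alpha\approx\alpha'$ if this holds in both directions. Put $M=5d$ and $t_0=\lceil\sqrt n\,\rceil$.

A \emph{probe} is a family $(X_wu',v'X_w)_{|w|\le M+1}$, where $u'$ and $v'$ are a new uniform column and a new uniform row. Let $t$ be independent and uniform in $(t_0,2t_0]$. Let $\Omega$ consist of $\Phi$, of $t$, and of $t$ probes. The probes and $t$ have entropy $O(n^{3/2})$.

The \emph{total correlation} of a finite family of random variables is the sum of their entropies minus their joint entropy. It does not increase when each variable is replaced by a function of it. Given $\Omega$, the total correlation of $2r$ further probes is $\lesssim0$. Indeed, let $\eta_i$ be the entropy of a probe given $\Phi$ and $i$ other probes. This sequence is nonincreasing and $\eta_0\le Cn$. The total correlation is at most $2r\,\E(\eta_t-\eta_{t+2r})\le Cn/t_0$.

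Let $u$ be one more uniform column, and put
$$
\xi_g=g(X)u\in\F_q^N,\qquad \zeta_g=V\xi_g\in\F_q^k .
$$
For a space $A$ of polynomials, write $\xi_A=(\xi_g)_{g\in A}$ and $\zeta_A=(\zeta_g)_{g\in A}$. Define $h(j)=H(\xi_{B_j}\mid\Omega)$ and the \emph{excess}
\begin{align}\label{excess}
\omega=r\,h(M)-h(M+1)-(s-1)k .
\end{align}

\begin{prop}\label{prop-gap}
We have $\omega\gtrsim0$ and $h(d-1)\gtrsim sN-\beta k-C\omega$.
\end{prop}

\subsection{Proof of Proposition \ref{prop-gap}}
\emph{In this subsection all entropies are conditional on $\Omega$.} Note that $H(u)=N$, and that $H(u\mid\xi_f)=\E\corank Y\le C$ by \eqref{corank}. By Lemma \ref{lem-expl} applied to rows, the rows of the $VX_w$, $|w|\le M+1$, are independent except with probability $O(q^{-cN})$. Conditioning further on $X$, we see that
\begin{align}\label{zeta}
H(\zeta_A)\approx k\dim A\qquad(A\subset B_{M+1}).
\end{align}

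If $\mathcal P$ is a family of variables $\xi_{g'}$ and $\zeta_{g'}$, let $\mathcal Pg$ be the family obtained by replacing each index $g'$ by $g'g$.

\begin{lem}\label{lem-stat}
If the indices of $\mathcal P$ lie in $B_M$ and $0\ne g\in B_d$, then $H(\mathcal Pg)\approx H(\mathcal P)$.
\end{lem}

\begin{proof}
Let $W$ be the matrix of the initial columns of the first $t_0$ probes. Let $z$ be uniform in $\F_q^{t_0}$, and put $u'=g(X)u+Wz$. By \eqref{corank}, the images of $g(X)$ and $W$ span $\F_q^N$ except with probability $q^{C-t_0}$. When they do, $u'$ is uniform given $(X,\Omega)$. So $\mathcal P$ evaluated at $u'$ has entropy $H(\mathcal P)+O(1)$. It differs from $\mathcal Pg$ by a translation determined by $(\Omega,z)$, and $H(z)=t_0$.
\end{proof}

Fix a total order on the letters. For a space of forms $A$ and a letter $y$, put
$$
\ini_yA=\{g/y:\ g\in A,\ g/y'=0\text{ for all }y'>y\}.
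$$
In positive degree, $\sum_y\dim\ini_yA=\dim A$.

\begin{lem}\label{lem-desc}
Let $(\chi,\nu)$ be $(\xi,N)$ or $(\zeta,k)$, and let $i<M$. Let $\mathcal P,\mathcal P^+$ be families with indices in $B_M$ such that $\mathcal Py\subset\mathcal P^+$ for every letter $y$. Put
\begin{align*}
\delta(A)&=\nu\dim A-H(\chi_A\mid\mathcal P)&&(A\subset R_i),\\
\delta^+(A)&=\nu\dim A-H(\chi_A\mid\mathcal P^+)&&(A\subset R_{i+1}),
\end{align*}
and $\alpha=\delta^+(R_{i+1})-r\delta(R_i)$. Then $\alpha\gtrsim0$, and
$$
\delta^+(A)\lesssim\alpha+\sum_y\delta(\ini_yA)\qquad(A\subset R_{i+1}).
$$
\end{lem}

\begin{proof}
Let $\mathcal Q_y$ consist of $\mathcal P^+$ and of the $\chi_{R_iy'}$ with $y'<y$. Put $I_y=I(\chi_{R_iy};\mathcal Q_y\mid\mathcal Py)\ge0$. The chain rule and Lemma \ref{lem-stat} give $\sum_yI_y\approx\alpha$. Filter $A$ by the largest letter $y$ with $g/y\ne0$. The chain rule along this filtration gives
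$$
H(\chi_A\mid\mathcal P^+)\ge\sum_yH(\chi_{(\ini_yA)y}\mid\mathcal Q_y)\ge\sum_y\Big(H(\chi_{(\ini_yA)y}\mid\mathcal Py)-I_y\Big).
$$
Now apply Lemma \ref{lem-stat} again.
\end{proof}

Each function $\delta$ of this kind is nonnegative, monotone, and superadditive on direct sums. We also record how the excess is used. Let $\mathcal P=(\xi_{B_{d-1}},\zeta_{B_{D-1}})$ with $D\le M+1$. The total correlation of the $r$ families $\mathcal Py$ is at most that of the $\xi_{B_My}$. The latter families determine $\xi_f$, so their joint entropy is $\approx h(M+1)$. By Lemma \ref{lem-stat},
\begin{align}\label{tc}
r\,H(\xi_{B_{d-1}},\zeta_{B_{D-1}})-H(\xi_{B_d},\zeta_{B_D})\lesssim(s-1)k+\omega .
\end{align}
Finally, put $\iota(D)=I(u;\zeta_{B_D})$.

{\flushleft\it Step 1: splitting the excess.} Fix $D$ with $2d-1\le D\le4d-3$. Reveal the variables in the order
$$
\zeta_{B_D},\ \xi_{R_0},\ \zeta_{R_{D+1}},\ \xi_{R_1},\ \dots,\ \zeta_{R_{D+d}},\ \xi_{R_d}.
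$$
The corresponding deficiencies are
\begin{align*}
\delta_j(A)&=N\dim A-H(\xi_A\mid\xi_{B_{j-1}},\zeta_{B_{D+j}})&&(A\subset R_j,\ 0\le j\le d),\\
\delta'_j(A)&=k\dim A-H(\zeta_A\mid\xi_{B_{j-1}},\zeta_{B_{D+j-1}})&&(A\subset R_{D+j},\ 1\le j\le d).
\end{align*}
Put $\alpha_j=\delta_j(R_j)-r\delta_{j-1}(R_{j-1})$ and $\alpha'_j=\delta'_j(R_{D+j})-r\delta'_{j-1}(R_{D+j-1})$, where $\delta_{-1}=\delta'_0=0$. Thus $\alpha_0=\iota(D)$. Lemma \ref{lem-desc} applies to consecutive terms of both sequences. By the chain rule and \eqref{zeta}, the left side of \eqref{tc}, with $D+d$ in place of $D$, is $\approx\sum\alpha_j+\sum\alpha'_j-N-k$. Hence
\begin{align}\label{budget}
\sum_{j=0}^d\alpha_j+\sum_{j=1}^d\alpha'_j\lesssim N+sk+\omega .
\end{align}

{\flushleft\it Step 2: the second sum is $\gtrsim sk$.} For each of the $s$ words $a$ with $|a|<d$, there is a unique $e$ such that $j(a):=|a|+ed-D$ lies in $[1,d]$. We have $e\ge2$. The variable $\zeta_{af^e}=V_aY^eu$ is determined by $u$, so
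$$
\delta'_{j(a)}(\F_q\,aF^e)=k .
$$
Define $A_j\subset R_{D+j}$ by downward induction, starting from $A_{d+1}=0$: it is the sum of the spaces $\ini_yA_{j+1}$ and of the lines $\F_q\,aF^e$ with $j(a)=j$.

We claim that this sum is direct, and that $A_j$ has a basis consisting of one form $aFg_a$ for each $a$ with $j(a)\ge j$. Indeed, $\deg g_a=D+j-|a|-d\ge1$, so $(aFg_a)/y=aF(g_a/y)$. By Lemma \ref{lem-ger}, nonzero forms of this shape with different $a$ are independent. Therefore $\ini_yA_j$ is spanned by the $aF(g_a/y)$ for which $y$ is the largest letter with $g_a/y\ne0$. The claim follows by induction.

Lemma \ref{lem-desc} and superadditivity now give, for $j<d$,
$$
\delta'_j(A_j)\gtrsim\delta'_{j+1}(A_{j+1})-\alpha'_{j+1}+k\,|\{a:j(a)=j\}| .
$$
Also $\delta'_d(A_d)=k|\{a:j(a)=d\}|$ and $\delta'_1(A_1)\le\alpha'_1$. Adding up, we get $\sum\alpha'_j\gtrsim sk$. By \eqref{budget},
\begin{align}\label{budget2}
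\sum_{j=0}^d\alpha_j\lesssim N+\omega .
\end{align}

{\flushleft\it Step 3: irreducibility gives a gap.} Since $\xi_f=Yu$, we have $\delta_d(\F_qF)=N$. Let $0<i<d$, and let $w$ be a word of length $d-i$ with $F/w\ne0$. Apply Lemma \ref{lem-desc} to lines $d-i$ times, each time with an order in which the letter being removed is largest. This gives $\delta_i(\F_q\,F/w)\gtrsim N-\sum_{j>i}\alpha_j$. By \eqref{irred}, two such lines span a plane $A$, and so
$$
\delta_i(A)\gtrsim2N-2\sum_{j>i}\alpha_j .
$$
On the other hand, Lemma \ref{lem-desc} and induction give $\delta_l(A')\lesssim\dim A'\cdot\sum_{j\le l}\alpha_j$ for all $A'\subset R_l$. One more application gives $\delta_i(A)\lesssim\alpha_i+2\sum_{j<i}\alpha_j$. Comparing the two bounds and using \eqref{budget2}, we obtain
$$
0\lesssim\alpha_i\lesssim2\Big(\sum_j\alpha_j-N\Big)\lesssim2\omega\qquad(0<i<d).
$$
In particular $\omega\gtrsim0$. Moreover $\delta_j(R_j)=\sum_{i\le j}r^{j-i}\alpha_i\lesssim r^j\iota(D)+C\omega$ for $j<d$. Use this with $D-j$ in place of $D$ and sum over $j$:
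\begin{align}\label{bulk}
H(\xi_{B_{d-1}}\mid\zeta_{B_D})\gtrsim\sum_{j=0}^{d-1}r^j\big(N-\iota(D-j)\big)-C\omega\qquad(3d-2\le D\le4d-3).
\end{align}

{\flushleft\it Step 4: bounding $\iota$.} Let $3d-1\le D\le4d-2$. For a word $b$ with $|b|\le d$, Lemma \ref{lem-stat} gives $H(\xi_b\mid\zeta_{B_D})\lesssim N-\iota(D-|b|)$. Since $\xi_f=Yu$, one of the $\xi_b$ with $|b|=d$ is determined by the other $\xi_{b'}$, $|b'|\le d$. Hence
$$
H(\xi_{B_d}\mid\zeta_{B_D})\lesssim\sum_{j=0}^dr^j\big(N-\iota(D-j)\big)-\big(N-\iota(D-d)\big).
$$
Insert this, \eqref{zeta}, and \eqref{bulk} at $D-1$ into \eqref{tc}. Almost all terms cancel, leaving
\begin{align}\label{incr}
\iota(D)-\iota(D-d)\lesssim sk+C\omega .
\end{align}

We extend \eqref{incr} to all $0\le D\le4d-2$. By \eqref{zeta}, $I(u;\zeta_A)\approx k\dim A-H(\zeta_A\mid u)$, and the right side is supermodular in $A$. Since $u$ determines $\xi_f$ and $H(u\mid\xi_f)\le C$, Lemma \ref{lem-stat} gives $I(u;\zeta_{Af})\approx I(u;\zeta_A)$. Now $B_D+B_Df\subset B_{D+d}$ and $B_D\cap B_Df=B_{D-d}f$. Therefore
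$$
\iota(D+d)-\iota(D)\gtrsim\iota(D)-\iota(D-d)\qquad(0\le D\le3d-2),
$$
which gives the extension. For $D<d$ we also have $\iota(D)\le k\sigma_D$. By induction,
\begin{align}\label{iota}
\iota(D)\lesssim k\,\big|\{(a,e):|a|<d,\ e\ge0,\ |a|+ed\le D\}\big|+C\omega\qquad(D\le4d-2).
\end{align}

{\flushleft\it Step 5: conclusion.} Take $D=3d-2$. Let $J$ be the set of triples $(a,e,b)$ with $|a|,|b|<d$, $e\ge0$ and $|a|+ed+|b|\le D$. By \eqref{bulk} and \eqref{iota},
$$
H(\xi_{B_{d-1}}\mid\zeta_{B_D})\gtrsim sN-k|J|-C\omega .
$$
Let $A\subset B_D$ be the span of the polynomials $af^eb$ with $(a,e,b)\in J$. Those of degree at most $2d-2$ span $B_{2d-2}$, and there are $\beta+\sigma_{2d-2}$ of them. The others have $e\ge1$, and their leading forms $aF^eb$ are linearly independent by Lemma \ref{lem-ger}. So $\dim A=|J|-\beta$. Since $\zeta_{af^eb}=V_aY^e\xi_b$, the variable $\zeta_A$ is a function of $\xi_{B_{d-1}}$. By \eqref{zeta},
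$$
I(\xi_{B_{d-1}};\zeta_{B_D})\gtrsim k(|J|-\beta).
$$
Adding the last two displays proves Proposition \ref{prop-gap}. \qed

\subsection{Proof of Proposition \ref{prop-ent}}
Transposition reverses words and preserves irreducibility, so Proposition \ref{prop-gap} holds equally for a uniform row in place of $u$. Let $\bar h_N(j)$ and $\bar\omega(N,k)$ be the sums of the column and row versions of $h(j)$ and $\omega$. Put $\Sigma(N,k)=H(X\mid\Omega)$ and
$$
\Theta(N,k)=\Sigma(N,k)-(r-1)N^2+2(s-1)kN-\beta k^2 .
$$
We have $rN^2-\Sigma=I(X;\Omega)=H(\Phi)-2kN+O(n^{3/2})$. Therefore
\begin{align}\label{theta}
\Theta(N,k)=\Lambda-H(\Phi)+O(n^{3/2})\ge-\beta k^2-Cn^{3/2}.
\end{align}

{\flushleft\it Increasing $k$.} Passing from $k$ to $k+1$ reveals the images of one new column and one new row under the words of length less than $d$. These are functions of two further probes, so their mutual information given $\Omega$ is $\lesssim0$. Thus $\Sigma(N,k)-\Sigma(N,k+1)\gtrsim\bar h_N(d-1)-2N$. By Proposition \ref{prop-gap},
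\begin{align}\label{kstep}
\Theta(N,k+1)-\Theta(N,k)\lesssim C\,\bar\omega(N,k).
\end{align}

{\flushleft\it Increasing $N$.} Let $X$ have size $N+1$, let $e$ be the last basis vector, and let $X'=(X_x[N])_x$. Put
$$
\mathcal D=(X_we,\ e^{\mathsf T}X_w)_{|w|\le M+1}.
$$
Let $u_x$ and $v_x$ be the last column and the last row of $X_x$, without the diagonal entry. Let $\mathcal D'$ consist of these $r$ diagonal entries and of all $X'_wu_x$ and $v_xX'_w$ with $|w|\le M$.

Insert the decomposition $1=(1-ee^{\mathsf T})+ee^{\mathsf T}$ before and after each letter of a word, and expand. This shows that $\mathcal D$ and $\mathcal D'$ determine each other, and that they determine $X_w-(X'_w\oplus0)$ for all $|w|\le M+1$. Let $\Omega'$ be built from $X'$ and from the truncations of $U$, $V$ and the initial vectors of the probes. Given $\mathcal D$ and the deleted coordinates of these vectors, $\Omega$ and $\Omega'$ determine each other. The deleted coordinates are part of $\Omega$, and are independent of $(X',\Omega',\mathcal D')$. Hence
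$$
H(X\mid\Omega,\mathcal D)=H(X'\mid\Omega',\mathcal D').
$$

The left side equals $\Sigma(N+1,k)-H(\mathcal D\mid\Omega)$. By invariance under conjugation, the entropy of $(X_we)_w$ given $\Omega$ is the same for every nonzero vector $e$, and likewise for rows. So
$$
H(\mathcal D\mid\Omega)\lesssim\bar h_{N+1}(M+1)-2N .
$$
The right side equals $\Sigma(N,k)-I(X';\mathcal D'\mid\Omega')$. The vectors $u_x,v_x$ are uniform and independent of $(X',\Omega')$, so we may regard them as coming from $2r$ further probes. Thus
$$
I(X';\mathcal D'\mid\Omega')\gtrsim r\,\bar h_N(M)-2rN .
$$
Combining the last three displays gives
$$
\Theta(N+1,k)-\Theta(N,k)\lesssim\bar h_{N+1}(M+1)-\bar h_N(M+1)-\bar\omega(N,k).
$$
The terms $\bar h$ telescope and are $O(n)$. For $N_1\le N_2\le n$ and $k\le cN_1$, we obtain
\begin{align}\label{Nstep}
\Theta(N_2,k)+\sum_{N=N_1}^{N_2-1}\bar\omega(N,k)\le\Theta(N_1,k)+Cn^{3/2}.
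\end{align}

{\flushleft\it The contraction.} Since $\bar\omega\gtrsim0$, the function $\Theta$ is nonincreasing in $N$ up to $Cn^{3/2}$. Taking $k=0$ and $N_1=1$ gives $\Theta(N,0)\le Cn^{3/2}$.

Fix $K\le cn$, and let $\Theta^*(N)$ be the maximum of $0$ and of the $\Theta(N,k)$, $k\le K$. Let $n/16\le N_1$ and $2N_1\le N_2\le n$. For $N_1\le N<N_2$, monotonicity and \eqref{kstep} give
$$
\Theta(N_2,k)\le C\sum_{i<k}\bar\omega(N,i)+Cn^{3/2}.
$$
Average over $N$, and use \eqref{Nstep} and \eqref{theta}:
$$
\Theta^*(N_2)\le\frac{CK}{n}\big(\Theta^*(N_1)+K^2\big)+Cn^{3/2}.
$$
Apply this three times, along $\lfloor n/8\rfloor,\lfloor n/4\rfloor,\lfloor n/2\rfloor,n$, starting from the trivial bound $\Theta^*\le Cn^2$. We get $\Theta^*(n)\le CK^3/n+Cn^{3/2}$. By \eqref{theta}, this is Proposition \ref{prop-ent} in size $n$. \qed

\section{Frequencies of large level}\label{sec-high}

Put $j=\lfloor\eta N\rfloor$ and $k=\lfloor\varepsilon N\rfloor$. We first fix $\eta\le1/100$ so small that the results of \S\ref{sec-low} apply up to level $2j$. We then fix $\varepsilon$ small in terms of $\eta$. Both depend only on $r$ and $d$. Norms of functions on $M_N(\F_q)$ refer to the uniform probability measure.

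\begin{lem}\label{lem-gram}
Let $A_1,\dots,A_t\in M_N(\F_q)$, with $t\le3$, and suppose that each nontrivial linear combination of them has rank at least $j$. If $\bU$ and $\bV$ are independent uniform matrices of sizes $N\times L$ and $L\times N$, then $(\bV A_i\bU)_{i\le t}$ takes each value with probability at most $2q^{-tL^2}$.
\end{lem}

\begin{proof}
Given $\bU$, the probability is at most $q^{-L\rank(A_1\bU,\dots,A_t\bU)}$. Reveal the columns $u$ of $\bU$ one at a time. The vectors $A_iu$ are dependent modulo the earlier ones with probability at most $q^{3+3L-j}$, and then the rank loses at most $3$. So the probability is at most $q^{-tL^2}(1+q^{3+6L-j})^L$.
\end{proof}

Call a matrix \emph{degenerate} if its level is less than $N/2$. By (E2), the proportion of degenerate matrices is at most $4q^{1-N^2/4}$. For nondegenerate $Y$, Lemma \ref{lem-gram} applies to the pair $(1,Y)$. It follows that $|\mathcal E|\le3q^\Lambda$.

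\begin{prop}\label{prop-anti}
If $\mathcal S\subset\mathcal E$ and $|\mathcal S|\le q^{\Lambda-k^2/9}$, then $\PP(\Phi\in\mathcal S)\le q^{-cN^2}$.
\end{prop}

\begin{proof}
View $(X,U,V^{\mathsf T})$ as a single matrix with $N$ rows. Let $\mathcal B$ be the set where $\Phi\in\mathcal S$, and let $\mathcal B^+$ be the set of matrices that differ from an element of $\mathcal B$ by rank at most $\kappa$. A perturbation of rank $\kappa$ changes $Y,\bU,\bV$ by rank at most $C\kappa$. So we can take $\kappa\ge cN$ with $|\Phi(\mathcal B^+)|\le|\mathcal S|q^{C\kappa N}\le q^{\Lambda-k^2/10}$. Then
$$
H(\Phi)\le\Lambda+3-\PP(\mathcal B^+)\,k^2/10 .
$$
Since $\varepsilon$ is small, Proposition \ref{prop-ent} gives $\PP(\mathcal B^+)\le1/2$.

Let $\nu_i$ be the law of a sum of $i$ independent products of a uniform column and a uniform row. Its Fourier transform at $Z$ is $q^{-i\rank Z}$. Put $\nu=\sum c_i\nu_i$, where
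$$
\sum_ic_iz^i=\prod_{i=1}^\kappa\frac{z-q^{-i}}{1-q^{-i}} .
$$
This signed measure has mass $1$ and is supported on matrices of rank at most $\kappa$. Its other Fourier coefficients are at most $4q^{-\kappa^2/2}$ in absolute value. Let $\mathcal C$ be the complement of $\mathcal B^+$. By Parseval's identity,
$$
0=\langle1_{\mathcal C},\nu*1_{\mathcal B}\rangle\ge\PP(\mathcal C)\PP(\mathcal B)-4q^{-\kappa^2/2}\sqrt{\PP(\mathcal C)\PP(\mathcal B)} .
$$
Hence $\PP(\mathcal B)\le32q^{-\kappa^2}$.
\end{proof}

\begin{prop}\label{prop-high}
Let $\mathcal O\subset M_N(\F_q)$ and $\varphi=(1_{\mathcal O})_{>j}$. Then $|\E\varphi(Y)|\le q^{-cN^2}$.
\end{prop}

\begin{proof}
The function $\varphi$ is real, $\|\varphi\|_2\le1$, and $\|\varphi\|_\infty\le1+q^{2jN+1}$.

{\flushleft\it A second moment.} Let $\varphi_0=1_{\mathcal O}-\varphi$. The frequencies of $\varphi_0^2$ have level at most $2j$, so $\E\varphi_0(Y)^2=\langle\varphi_0^2,\rho_{\le2j}\rangle$. On nondegenerate matrices, $|\rho_{\le2j}|\le q+1$ by Proposition \ref{prop-low}. Degenerate matrices contribute at most $4q^{8jN+4-N^2/4}$. Hence
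\begin{align}\label{second}
\E\varphi(Y)^2\le Cq .
\end{align}

{\flushleft\it Resampling a block.} Choose a word $b_0y$ occurring in $F$, where $y$ is a letter. Let $T$ be uniform in $M_k(\F_q)$, and replace $X_y$ by $X_y+UTV$. This preserves the law of $X$. It changes $Y$ into
$$
Y_T=Y+\sum_{l\ge1}\ \sum_{w_0,\dots,w_l}f_{w_0yw_1\cdots yw_l}\;U_{w_0}TG_{w_1}T\cdots G_{w_{l-1}}TV_{w_l}.
$$
This formula defines $Y_T$ for every triple in $\mathcal E$. Put $\Psi=\E_T\,\varphi(Y_T)$, a function on $\mathcal E$. Then $\E\varphi(Y)=\E\Psi(\Phi)$, and $\E\Psi(\Phi)^2\le Cq$ by \eqref{second}. We will show that
\begin{align}\label{var}
\sum_{\mathcal E}\Psi^2=\E_{T,T'}\sum_{\mathcal E}\varphi(Y_T)\varphi(Y_{T'})\le Cq^{\Lambda-k^2/4}.
\end{align}
Given this, Proposition \ref{prop-anti} applies to $\mathcal S=\{|\Psi|\ge q^{-k^2/16}\}$, and the Cauchy--Schwarz inequality finishes the proof.

{\flushleft\it Pairs with $\rank(T-T')<k/2$.} These have probability at most $4q^{-k^2/4}$. So it suffices to show that $\sum_{\mathcal E}\varphi(Y_T)^2\le3q^\Lambda$ for each $T$. Take $(Y_T,\bU,\bV)$ as the summation variable. The matrix $\bV(Y_T-Y)\bU$ is a function of $\bV\bU$. So the pair $(\bV\bU,\bV Y_T\bU)$ is restricted to $q^{2L^2-\beta k^2}$ values. By Lemma \ref{lem-gram}, the nondegenerate $Y_T$ contribute at most $2q^\Lambda\|\varphi\|_2^2$. The degenerate ones contribute at most $4q^{1+3N^2/4+2LN}\|\varphi\|_\infty^2\le q^\Lambda$.

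{\flushleft\it Pairs with $l=\rank(T-T')\ge k/2$.} Since $|b_0|=d-1$, the block $U_{b_0}$ does not occur in the second group of equations \eqref{known}. In the formula for $Y_T$ it occurs only in the term $f_{b_0y}U_{b_0}TV$. Hence, for each $N\times k$ matrix $\Delta$ with $\bV\Delta=0$, the substitution
$$
U_{b_0}\mapsto U_{b_0}+f_{b_0y}^{-1}\Delta,\qquad Y\mapsto Y-\Delta T'V
$$
permutes the triples of $\mathcal E$ with the given $\bV$. It fixes $Y_{T'}$ and adds $\Delta(T-T')V$ to $Y_T$. We may therefore replace $\varphi(Y_T)$ in \eqref{var} by $\varphi_{\bV}(Y_T)$, where
$$
\varphi_{\bV}(A)=\E_\Delta\,\varphi\big(A+\Delta(T-T')V\big).
$$
Drop the constraints on $Y$ and apply the Cauchy--Schwarz inequality. With $\bV$ now a uniform matrix, we get
$$
\Big|\sum_{\mathcal E}\varphi(Y_T)\varphi(Y_{T'})\Big|\le q^{N^2+2LN}\big(\E_{\bV}\|\varphi_{\bV}\|_2^2\big)^{1/2}.
$$

The function $\varphi_{\bV}$ retains exactly those frequencies $Z$ of $\varphi$ for which the rows of $(T-T')VZ$ lie in the row space of $\bV$. After a change of basis in $\F_q^k$, this condition reads $W_1Z=Q_1W_1+Q_2W_2$. Here $W_1$ consists of $l$ rows of $\bV$, and $W_2$ of the others. There are $q^{lL}$ choices of $(Q_1,Q_2)$. Since $\lev Z>j$, we have $\gamma(Z)\le N-j$. By (E1), for given $Q_1,Q_2,W_2$ the equation has probability at most $q^{-lj}$. Thus $\E_{\bV}\|\varphi_{\bV}\|_2^2\le q^{-l(j-L)}$, and the sum is at most
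$$
q^{\Lambda+\beta k^2-k(j-L)/4}\le q^{\Lambda-k^2}.
$$
This proves \eqref{var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-count}]
Let $\mathcal O$ be the similarity class of $A$. By (E1) and (E2), $|\mathcal O|\ge q^{N^2-N\gamma(A)}/4$. The function $\rho_{>j}$ is constant on $\mathcal O$. So Proposition \ref{prop-high} gives
$$
|\rho_{>j}(A)|=\frac{q^{N^2}}{|\mathcal O|}\,\big|\E(1_{\mathcal O})_{>j}(Y)\big|\le4q^{N\gamma(A)-cN^2}.
$$
If $\gamma(A)/N$ is small enough, Proposition \ref{prop-low} and \eqref{trace} now yield $\rho(A)=q/|\mathcal T|+O(q^{-N/4})$. Since $|\mathcal T|\le q$, this is the assertion.
\end{proof}

\section{A generalization}\label{sec-gen}

Let $\mathscr A$ be a compact Hausdorff commutative local ring with closed maximal ideal $\mathfrak m$, as in \cite{Qiu}. Such a ring is an inverse limit of finite local rings, and $\mathscr A/\mathfrak m$ is a finite field $\F_q$. Examples are $\Z/p^e\Z$, the $p$-adic integers, and $\F_q[[t]]$.

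\begin{thm}\label{thm-ring}
Let $f\in\mathscr A\langle x_1,\dots,x_r\rangle$, and suppose that $f\bmod\mathfrak m$ has degree $d\ge1$ and an irreducible leading form. Let $X$ be Haar distributed in $M_N(\mathscr A)^r$. Then for $N\ge N_0(r,d)$,
$$
\TV\big(\mathcal L(f(X)^\circ),\mathcal U\big)\le q^{-cN}.
$$
\end{thm}

The passage from the residue field to the ring rests on the following lemma.

\begin{lem}\label{lem-smooth}
Let $f$ and $X$ be as in \S\S\ref{sec-low}--\ref{sec-high}. The differential of $X\mapsto f(X)^\circ$ at $X$ is surjective, except with probability $q^{-cN}$.
\end{lem}

\begin{proof}
If it is not surjective, some nonscalar matrix $Z$ is orthogonal, for the trace form, to the image of the differential of $f$. This means that
$$
D_x(Z):=\sum_{a,b}f_{bxa}X_aZX_b=0\qquad\text{for every letter }x .
$$
That image contains all commutators $WY-YW$, so $Z$ commutes with $Y$. We keep the notation of \S\ref{sec-high}, with $\eta$ chosen small enough for the estimates below. There are three cases.

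{\flushleft\it First case: $\rank(Z-\lambda-\mu Y)>j$ for all $\lambda,\mu\in\F_q$.} Take a letter $x$ occurring in $f$. The identity $\sum f_{bxa}V_aZU_b=0$ imposes $k^2$ linear equations on $\bV Z\bU$. For nondegenerate $Y$, apply Lemma \ref{lem-gram} to $(1,Y,Z)$, and sum over the commuting pairs using (E3). Together with the degenerate $Y$, this leaves at most $q^{\Lambda-k^2+CN}$ possible values of $\Phi$. By Proposition \ref{prop-anti}, this case has probability at most $q^{-cN^2}$.

In the other cases $Z=\lambda+\mu Y+Z'$ with $\rank Z'\le j$. Put $g_x=\sum f_{bxa}\,a(\lambda+\mu f)b$. Then $g_x(X)=-D_x(Z')$ has rank at most $sj$.

{\flushleft\it Second case: some $g_x$ is nonzero.} By \eqref{corank} and a union bound over $(\lambda,\mu)$, this has probability at most $q^{-cN}$.

{\flushleft\it Third case: all $g_x$ vanish.} Lemma \ref{lem-ger}, applied to the parts of degree $2d-1$, gives $\mu=0$. So $Z'=U_0V_0$ has some rank $i\in[1,j]$, commutes with $Y$, and satisfies $D_x(Z')=0$ for all $x$. Choose a word $xa$ occurring in $F$. The coefficient of $X_aU_0$ in $D_x(Z')$ is $f_{xa}V_0\ne0$. Hence the columns of the $X_wU_0$, $|w|<d$, are linearly dependent.

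Thus $\im U_0$ is a $Y$-invariant subspace for which $\theta\ge1$ in Lemma \ref{lem-frame}. By that lemma, for fixed $U_0$ and a fixed $i\times i$ matrix $Q$,
$$
\PP(\theta=t,\ YU_0=U_0Q)\le q^{t(Ci-N)}\,q^{-(i-t/2)N}.
$$
There are at most $4q^{i(N-i)}$ subspaces of dimension $i$, and $q^{i^2}$ matrices $Q$. So this case has probability at most $4\sum_{i\le j}\sum_{t\ge1}q^{t(Ci-N/2)}\le q^{-cN}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-ring}]
Suppose first that $\mathscr A=\F_q$. By (E1) and (E3), the proportion of matrices with $\gamma(A)>cN$ is at most $q^{4N-c^2N^2}$. Theorem \ref{thm-count} therefore shows that the law of $f(X)$ is within $O(q^{-N/4})$ of the uniform distribution on $\{A:\tr A\in\mathcal T\}$. Under the latter distribution, $A^\circ$ is uniform.

Now let $\mathscr A$ be finite. Condition on a value of $X\bmod\mathfrak m$ at which the differential in Lemma \ref{lem-smooth} is surjective; for $d=1$ it always is. We claim that $f(X)^\circ$ is then uniform in its class modulo $\mathfrak m$. This is clear if $\mathfrak m=0$. Otherwise choose $0\ne\varpi\in\mathfrak m$ with $\varpi\mathfrak m=0$. Adding $\varpi W$ to $X$ adds to $f(X)^\circ$ the product of $\varpi$ with the differential at $W$. So the conditional law of $f(X)^\circ$ is invariant under all translations by multiples of $\varpi$. The claim follows by induction, applied to $\mathscr A/(\varpi)$. With Lemma \ref{lem-smooth} and the case of a field, this proves the theorem for finite $\mathscr A$.

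The bound does not depend on the finite ring. In general, the total variation distance is the supremum of the distances over the finite quotients of $\mathscr A$ by open ideals, and the theorem follows.
\end{proof}

\end{document}
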